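\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Uh}{\widehat U}
\newcommand{\Sol}{\operatorname{Sol}(U,\Omega)}
\newcommand{\gap}{\operatorname{gap}}

\begin{document}

\title[Vanishing damping for paramonotone variational inequalities]{Second-order dynamical systems with vanishing damping for paramonotone variational inequalities: necessary and sufficient conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
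Hai and Hai proposed the problem of solving paramonotone variational inequalities by second-order dynamical systems with vanishing damping. We study a system with feasible trajectories which, in the absence of constraints, is the heavy-ball equation with variable coefficients. For arbitrary positive continuous coefficients and no smoothing term, it converges on every solvable continuous paramonotone problem if and only if the total step is infinite and an explicit integral, the total lag, is finite. Necessity holds already for Lipschitz operators on $\R^3$ without constraints. The criterion extends to an inertial projection algorithm and, when the inertial delay is bounded, to a smoothing term that evaluates the operator between the state and its projected extrapolation. For bounded delay we also find the worst-case gap, up to constants, for every choice of coefficients. If moreover the lag is comparable to a nonincreasing function, we find the exact criterion for operators of a given order of paramonotonicity on compact sets. With Nesterov's damping and no smoothing, no power-law step converges on all problems.
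\end{abstract}

\maketitle

\section{Introduction}
\subsection{Variational inequality}
Given a closed convex set $\Omega\subset\R^d$ and an operator $U:\Omega\to\R^d$, we look for a point of
\[
\Sol=\{x_*\in\Omega:\ \inner{U(x_*)}{y-x_*}\ge0\ \text{ for all }y\in\Omega\}.
\]
Write $\Uh=U/\max\{1,\|U\|\}$. For continuous paramonotone $U$, Hai and Hai \cite{HH} proved the convergence of
\begin{equation}\label{HH}
x''+\alpha_1(t)x'=\delta(t)\bigl[P_\Omega\bigl(p-\alpha_0(t)\Uh(p)\bigr)-x\bigr],\qquad p=x+\lambda(t)x'.
\end{equation}
Their hypotheses are sufficient conditions, and they keep the damping $\alpha_1$ away from zero. The paper ends by proposing the study of vanishing damping. Such damping accelerates gradient dynamics \cite{SBC}, so one would like to know which damping can be used without a potential, and what it gains.

We answer both questions for the system
\begin{equation}\label{sys}
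\begin{cases}
x'(t)=\gamma(t)[z(t)-x(t)],\\
z'(t)+b(t)\Uh\bigl(x(t)+\lambda(t)x'(t)\bigr)+N_\Omega(z(t))\ni0,\\
x(t_0)=z(t_0)=x_0\in\Omega .
\end{cases}
\end{equation}
Here $N_\Omega$ is the normal cone, the functions $b,\gamma>0$ and $\lambda\ge0$ are continuous, and $\lambda\gamma\le1$. The points $x$, $z$ and $x+\lambda x'$ stay in $\Omega$. For differentiable $\gamma$, eliminating $z$ gives
\begin{equation}\label{second}
x''+a(t)x'+\beta(t)\Uh(x+\lambda x')+N_\Omega(x+x'/\gamma)\ni0,\qquad a=\gamma-\gamma'/\gamma,\quad\beta=\gamma b .
\end{equation}
Every continuous damping $a$ with $\int^\infty e^{-A}<\infty$, where $A'=a$, arises in this way: take $\gamma(t)=e^{-A(t)}/\int_t^\infty e^{-A}$. In particular, $a=\alpha/t$ with $\alpha>1$ corresponds to $\gamma=(\alpha-1)/t$. For $\Omega=\R^d$, equation \eqref{HH} is \eqref{second} with $a=\alpha_1-\delta\lambda$ and $\beta=\delta\alpha_0$. The two systems treat constraints differently.

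Define the \emph{delay} $v$ by
\begin{equation}\label{delay}
v'=b-\gamma v,\qquad v(t_0)=0 .
\end{equation}
It bounds the distance between $x$ and $z$. We say that a trajectory \emph{converges} if $x(t)$ and $z(t)$ tend to the same point of $\Sol$.

\begin{thm}\label{main}
Suppose that $\lambda\equiv0$ or that $v$ is bounded. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Every trajectory of \eqref{sys} converges, in every dimension and for every solvable problem with a continuous paramonotone operator.
\item[(ii)] Every trajectory converges when $\Omega=\R^3$ and $U$ is Lipschitz, paramonotone and has a zero.
\item[(iii)] $\displaystyle\int_{t_0}^\infty b\,dt=\infty\quad\text{and}\quad\int_{t_0}^\infty(1-\lambda\gamma)\,b\,v\,dt<\infty.$
\end{enumerate}
\end{thm}

No monotonicity of the coefficients is required, and no overdamping condition. Since (ii) has no constraint, the necessity of (iii) also applies to \eqref{HH} whenever its coefficients can be written as above.

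For $\lambda=0$, $a=\alpha t^{-\mu}$ with $0\le\mu<1$, and $\beta=t^{-\nu}$, condition (iii) reads $(1+3\mu)/2<\nu\le1+\mu$. For Nesterov's damping $\alpha/t$ it excludes every power $\beta=t^{-\nu}$, and it admits $\beta=t^{-2}(\log t)^{-\nu}$ exactly when $1/2<\nu\le1$.

We prove three further results.
\begin{itemize}
\item Theorem \ref{order} gives the exact criterion for operators that are paramonotone of order $r$, when the delay is bounded and the lag $(1-\lambda\gamma)v$ is comparable to a nonincreasing function. Every continuous semialgebraic paramonotone operator on a compact set has some finite order.
\item Theorem \ref{rate} determines the worst-case gap up to constants, for all coefficients with bounded delay. For $\lambda=0$, the best gap over all steps with $v\le1$ is of order $(\int_{t_0}^T\gamma)^{-1/2}$. For Nesterov's damping this is $(\log T)^{-1/2}$, against $T^{-1/2}$ for constant damping.
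\item Theorem \ref{discrete} is the analogue of Theorem \ref{main} for an inertial projection algorithm whose momentum may tend to one.
\end{itemize}

The main work lies in the necessity of (iii). Around an axis of solutions, inertia feeds energy into a rotation at a rate proportional to the lag. A slightly tilted wall turns this energy into motion along the axis. If the total lag is infinite, nested walls of alternating tilt move the trajectory back and forth forever.

\subsection{Related works}
Paramonotone operators were introduced in \cite{CIZ}. Sufficient conditions for first-order methods are given in \cite{BI,Hai}, and our sufficiency proof in Theorem \ref{general} is their quasi-Fej\'er argument. The smoothing term comes from \cite{ALP}. The function $1/\gamma$ appears in \cite{AC}. Writing an inertial method as the average of a driving variable is standard \cite{KBB,SGD}, as is the upper estimate in Theorem \ref{rate} \cite{NJLS}.

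For operators without a potential, the second-order results known to us assume cocoercivity \cite{AM,BC}, or allow vanishing damping after a Yosida regularization \cite{AP} or the addition of the term $\frac d{dt}U(x(t))$ \cite{BCN,BHN}. The instability of inertia on a rotation is observed in \cite{AM,AP}. We know of no earlier criterion for arbitrary coefficients that is both necessary and sufficient on the paramonotone class. Counterexamples built from nested convex sets go back to Baillon \cite{Baillon}; see also \cite{BP}. Nonconvergent Nesterov trajectories for gradients with small damping are constructed in \cite{Nonconv}.

\subsection{Organization of the paper}
Section 2 puts the continuous and discrete methods into one form and estimates the effect of lag on a rotation. Section 3 treats continuous time, Section 4 treats the algorithm, and Section 5 lists what remains open.

\section{Preliminaries}
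We identify $\R^2$ with $\C$. Points of $\R^3$ are written $(w,\zeta)\in\C\times\R$, and subscripts $w,\zeta$ denote these components. The letters $c,C$ denote positive constants.

\subsection{Monotone operators}
\begin{defn}
A monotone operator $U$ is \emph{paramonotone} if $\inner{U(x)-U(y)}{x-y}=0$ implies $U(x)=U(y)$. It is \emph{paramonotone of order} $r>2$ if, for some $c>0$,
\[
\inner{U(x)-U(y)}{x-y}\ge c\|U(x)-U(y)\|^r\qquad\forall x,y\in\Omega .
\]
\end{defn}

The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} says that if $f,g$ are continuous and semialgebraic on a compact semialgebraic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|^r\le C|f|$ for some $r$. Hence continuous semialgebraic paramonotone operators on compact sets have finite order.

\begin{asu}\label{asu}
The set $\Omega\subset\R^d$ is closed and convex, $U$ is continuous and paramonotone on $\Omega$, and $\Sol\ne\emptyset$.
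\end{asu}

\begin{lem}[\cite{CIZ}]\label{para}
Under Assumption \ref{asu}, let $x_*\in\Sol$ and $y\in\Omega$. Then $\inner{U(y)}{y-x_*}\ge0$, and equality implies $y\in\Sol$.
\end{lem}

The next lemma adds one coordinate to a strictly monotone operator without changing its dynamics.

\begin{lem}\label{coupling}
Let $K\subset\C$ be a closed disc centered at $0$, and let $V:K\to\C$ be Lipschitz and strictly monotone. Let $\sigma_n\in\{0,1\}$, and let $\chi_n:K\to\R$ satisfy $\chi_n(0)=0$ and
\begin{equation}\label{chi}
3\sum_n|\chi_n(w)-\chi_n(\tilde w)|^2\le G\triangleq\inner{V(w)-V(\tilde w)}{w-\tilde w}.
\end{equation}
Then $U(w,\zeta)=\bigl(V(w),\sum_n\chi_n(w)^2(\zeta-\sigma_n)\bigr)$ is Lipschitz and paramonotone on $K\times[0,1]$. More precisely, for $y=(w,\zeta)$, $\tilde y=(\tilde w,\tilde\zeta)$ and $F=\sum_n[\chi_n(w)^2+\chi_n(\tilde w)^2]$,
\begin{equation}\label{coup}
\inner{U(y)-U(\tilde y)}{y-\tilde y}\ge\tfrac13G+\tfrac14F|\zeta-\tilde\zeta|^2,\qquad
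\|U(y)-U(\tilde y)\|\le C|w-\tilde w|+F|\zeta-\tilde\zeta| .
\end{equation}
\end{lem}
\begin{proof}
The difference of the last components equals
\[
\tfrac12F(\zeta-\tilde\zeta)+\sum_n\bigl[\chi_n(w)^2-\chi_n(\tilde w)^2\bigr]\Bigl(\frac{\zeta+\tilde\zeta}2-\sigma_n\Bigr).
\]
By \eqref{chi}, $F$ is bounded and the sum has modulus at most $\sqrt{2FG/3}$. This gives the second inequality. The first follows from $\sqrt{2FG/3}\,|\zeta-\tilde\zeta|\le\frac14F|\zeta-\tilde\zeta|^2+\frac23G$. If its left side vanishes, then $w=\tilde w$ and $F|\zeta-\tilde\zeta|=0$, so $U(y)=U(\tilde y)$.
\end{proof}

\subsection{Ordinary differential equations}
A \emph{kernel} is a measurable function $R(s,u)\in[0,1]$, defined for $0\le u\le s$ and nondecreasing in $u$. We put $R(s,u)=0$ for $u<0$. Its \emph{lag} and \emph{total lag} are
\[
\ell(s)=\int_0^sR(s,u)\,du,\qquad\Lambda(s)=\int_0^s\ell(u)\,du .
\]
Consider locally absolutely continuous solutions of
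\begin{equation}\label{lagged}
z'(s)+\Uh(p(s))+N_\Omega(z(s))\ni0,\qquad p(s)=z(s)-\int_0^sR(s,u)z'(u)\,du,\qquad z(0)=x_0 .
\end{equation}
For $0<y<1$ let $u_y=\inf(\{u:R(s,u)>y\}\cup\{s\})$. Then
\begin{equation}\label{average}
p(s)=\int_0^1z(u_y)\,dy,\qquad\ell(s)=\int_0^1(s-u_y)\,dy .
\end{equation}
Thus $p(s)$ is an average of past values of $z$, and it lies in $\Omega$.

We say that $R$ has \emph{short memory} with constant $h\ge1$ if
\[
R(s,u-h)\le\tfrac12R(s,u)\qquad\text{for all }u\le s .
\]
The integral of $R(s,\cdot)$ over $[s-(k+1)h,s-kh]$ is then at most $2^{-k}\min\{h,\ell(s)\}$. Consequently $\ell\le2h$, and for bounded $f\ge0$,
\begin{equation}\label{forget}
\limsup_{s\to\infty}\int_0^sR(s,u)f(u)\,du\le2h\limsup_{s\to\infty}f(s).
\end{equation}

\begin{lem}\label{exist}
If $U$ is continuous, \eqref{lagged} has a global solution. For Lipschitz $U$ the solution is unique, and on bounded intervals it depends continuously on $U$ for locally uniform convergence. Every solution satisfies
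\begin{equation}\label{speed}
\|z'\|^2=-\inner{\Uh(p)}{z'},\qquad\|z'\|\le1,\qquad\|p-z\|\le\ell ,
\end{equation}
and, for $y\in\Omega$ and $s_1<s_2$,
\begin{equation}\label{fejer}
\tfrac12\|z(s_2)-y\|^2+\int_{s_1}^{s_2}\inner{\Uh(p)}{p-y}ds\le\tfrac12\|z(s_1)-y\|^2+\Lambda(s_2)-\Lambda(s_1).
\end{equation}
\end{lem}
\begin{proof}
If $n\in N_\Omega(z(s))$, then $\inner n{z(\cdot)}$ is maximal at $s$, so $\inner n{z'(s)}=0$ at points of differentiability. This gives \eqref{speed}. Next, $\inner{z'}{z-y}\le-\inner{\Uh(p)}{z-y}\le-\inner{\Uh(p)}{p-y}+\ell$, which gives \eqref{fejer}.

For bounded measurable $f$, the inclusion $z'+N_\Omega(z)\ni f$ with $z(0)=x_0$ has a unique solution, and two such solutions satisfy $\|z(s)-\tilde z(s)\|\le\int_0^s\|f-\tilde f\|$ \cite[Chapter III]{Brezis}. By \eqref{average}, $\|p(s)-\tilde p(s)\|\le\sup_{[0,s]}\|z-\tilde z\|$. Schauder's theorem, on the compact convex set of $1$-Lipschitz curves $[0,S]\to\Omega$ starting at $x_0$, gives a solution on $[0,S]$. A diagonal argument gives a global one. Gronwall's inequality gives uniqueness and continuous dependence.
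\end{proof}

\begin{prop}[Equivalent form]\label{equiv}
Let $E(t,\tau)=\exp(-\int_\tau^t\gamma)$. In the time $s=\int_{t_0}^tb$, system \eqref{sys} is \eqref{lagged} with $p=x+\lambda x'$ and kernel $R=(1-\lambda(t)\gamma(t))E(t,\tau)$. Moreover,
\[
\ell=(1-\lambda\gamma)v,\qquad\Lambda=\int_{t_0}^t(1-\lambda\gamma)\,b\,v .
\]
If $v\le h/2$ with $h\ge1$, then $E$ and $R$ have short memory with constant $h$.
\end{prop}
\begin{proof}
We have $z(t)-x(t)=\int_{t_0}^tE(t,\tau)z'(\tau)\,d\tau$ and $v(t)=\int_{t_0}^tE(t,\tau)b(\tau)\,d\tau$, while $p=z-(1-\lambda\gamma)(z-x)$. If $\int_{\tau'}^\tau b=h$, then $hE(\tau,\tau')\le v(\tau)\le h/2$. Hence $E(t,\tau')=E(t,\tau)E(\tau,\tau')\le E(t,\tau)/2$.
\end{proof}

The following estimate drives the counterexamples for kernels with short memory. For such a kernel we always put
\[
\kappa=\frac1{100h}.
\]

\begin{lem}\label{spiral}
Let $R$ have short memory. Let $z:[0,S)\to\C$ be locally Lipschitz with $z(0)\ne0$, and define $p$ as in \eqref{lagged}. Suppose that $z'=-\kappa(i+\phi)p$, where $\phi$ is measurable with values in $[0,1/10]$. Then $z$ has no zeros, and
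\begin{equation}\label{growth}
|p-z|\le\frac{|z|}{40},\qquad\frac12\kappa^2\ell\le(\log|z|)'+\kappa\phi\le\frac32\kappa^2\ell .
\end{equation}
In particular, $|z|$ is nondecreasing where $\phi=0$ and nonincreasing where $\phi\ge0.03$.
\end{lem}
\begin{proof}
Short memory gives
\begin{equation}\label{tail}
\int_0^sR(s,u)\bigl(e^{1.1\kappa(s-u)}-1\bigr)du\le\ell(s)\sum_{k\ge0}2^{-k}\bigl(e^{0.011(k+1)}-1\bigr)\le\frac{\ell(s)}{20}.
\end{equation}
Suppose that $|z'|\le1.1\kappa|z|$ almost everywhere on $[0,s_0]$, which is vacuous for $s_0=0$. Then $z(s_0)\ne0$. For $s\ge s_0$, \eqref{tail} yields
\[
|p(s)-z(s)|\le1.1\kappa\cdot1.05\cdot2h\,|z(s_0)|+O(s-s_0)=0.0231\,|z(s_0)|+O(s-s_0).
\]
So $|p-z|\le|z|/40$ at $s_0$ and slightly beyond, and there $|z'|\le1.1\kappa|z|$ again. Both bounds therefore hold on $[0,S)$.

Put $\omega=z'/z=-\kappa(i+\phi)p/z$. Then $|\omega|\le1.1\kappa$ and $|\omega+i\kappa|\le0.13\kappa$. We have
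\[
\frac{p(s)}{z(s)}-1-i\kappa\ell(s)=-\int_0^sR(s,u)\Bigl[\omega(u)\Bigl(\frac{z(u)}{z(s)}-1\Bigr)+\omega(u)+i\kappa\Bigr]du .
\]
By \eqref{tail}, the modulus of this expression is at most $\kappa\ell(s)/5$. Hence $\operatorname{Re}\omega$ differs from $-\kappa\operatorname{Re}[(i+\phi)(1+i\kappa\ell)]=\kappa^2\ell-\kappa\phi$ by at most $\kappa^2\ell/2$. The last assertion uses $\kappa\ell\le1/50$.
\end{proof}

\subsection{Difference equation}
Let $b_n>0$, $\gamma_n\in(0,1]$ and $\lambda_n\in[0,1]$. Starting from $x_0=z_0\in\Omega$, set
\begin{equation}\label{alg}
\begin{cases}
p_n=x_n+\lambda_n(z_n-x_n),\\
z_{n+1}=P_\Omega\bigl(z_n-b_n\Uh(p_n)\bigr),\\
x_{n+1}=x_n+\gamma_n(z_{n+1}-x_n).
\end{cases}
\end{equation}
All these points lie in $\Omega$. When the projection is inactive and $n\ge1$,
\[
x_{n+1}=x_n+\gamma_n\Bigl(\frac1{\gamma_{n-1}}-1\Bigr)(x_n-x_{n-1})-\gamma_nb_n\Uh(p_n).
\]
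For example, $\gamma_n=2/(n+3)$ gives the Nesterov-type momentum $n/(n+3)$. The discrete delay is defined by $v_0=0$ and $v_{n+1}=(1-\gamma_n)(v_n+b_n)$. Put $s_n=\sum_{k<n}b_k$.

\begin{prop}[Equivalent form]\label{equivd}
For $s\in[s_n,s_{n+1})$ define
\[
R(s,u)=\begin{cases}1,&s_n\le u\le s,\\ (1-\lambda_n)\prod_{j=k}^{n-1}(1-\gamma_j),&s_k\le u<s_{k+1},\ k<n.\end{cases}
\]
As long as the projections are inactive, the piecewise linear curve with $z(s_n)=z_n$ solves \eqref{lagged}, and $p(s)=p_n$ on $[s_n,s_{n+1})$. Moreover,
\[
\Lambda(s_{n+1})-\Lambda(s_n)=b_n\bigl[(1-\lambda_n)v_n+b_n/2\bigr].
\]
If $v_n+b_n\le h/2$ for all $n$, with $h\ge1$, then $R$ has short memory with constant $h$.
\end{prop}
\begin{proof}
The first assertions follow by iterating
\[
z_{n+1}-x_{n+1}=(1-\gamma_n)\bigl[(z_n-x_n)+(z_{n+1}-z_n)\bigr].
\]
Let $R_0$ be the kernel obtained with all $\lambda_n=0$. Then $R(s,u-h)\le R(s,u)R_0(u,u-h)$, and $hR_0(u,u-h)\le\int_0^uR_0(u,\cdot)\le h/2$.
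\end{proof}

\section{Convergence analysis in continuous time}
\subsection{Theoretical analysis}
We first characterize convergence for general kernels.

\begin{thm}\label{general}
\begin{enumerate}
\item[(i)] If $\Lambda(\infty)<\infty$ and Assumption \ref{asu} holds, every solution $z$ of \eqref{lagged} tends to a point of $\Sol$.
\item[(ii)] If $R$ has short memory and $\Lambda(\infty)=\infty$, there is a $2\kappa$-Lipschitz paramonotone operator on $\Omega=\R^3$, with zero set $\{0\}\times[-1,1]$, for which some bounded solution $z$ of \eqref{lagged} does not tend to a zero.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $x_*\in\Sol$ and $g=\inner{\Uh(p)}{p-x_*}\ge0$. By \eqref{fejer}, $\|z(s)-x_*\|$ has a limit and $g$ is integrable. Since $g+\ell$ is integrable, there are $s_k\to\infty$ with $g(s_k)+\ell(s_k)\to0$ and $z(s_k)\to\bar x$. Then $p(s_k)\to\bar x$, so $\inner{U(\bar x)}{\bar x-x_*}=0$. Lemma \ref{para} gives $\bar x\in\Sol$. Taking $x_*=\bar x$ shows that $z(s)\to\bar x$.

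(ii) {\bf Step 1:} A family of operators.
For $0<\rho\le1/8$ and $\sigma\in\{-1,0,1\}$, consider the convex body
\[
K(\rho,\sigma)=\{(w,\zeta):\ |\zeta|\le1,\ |w|\le\rho(2+\sigma\zeta)\},
\]
which we call a \emph{wall} of tilt $\sigma$. By rotational symmetry, for $y=(w,\zeta)$ we have
\[
y-P_{K(\rho,\sigma)}y=(\psi w,\,n),\qquad0\le\psi\le1 .
\]
We need three facts.
\begin{enumerate}
\item[(a)] If $|w|\le\rho$, then $\psi=0$ and $n=\zeta-P_{[-1,1]}\zeta$.
\item[(b)] If $|\zeta|\ge1$, then $n\zeta\ge0$.
\item[(c)] If $\sigma=\pm1$, $\sigma\zeta\le1/2$ and $|w|\le1$, then $-\sigma n\ge\rho\psi|w|$.
\end{enumerate}
The first two are immediate. For (c), take $\sigma=1$ and $w\ne0$; the case $w=0$ follows from (a). If the projection has height $1$, then $-n\ge1/2$. Otherwise $(\psi w,n)$ is a nonnegative combination of the normals $(w/|w|,-\rho)$ and $(0,-1)$, and (c) follows.

A \emph{configuration} is a finite or infinite list of triples $(\rho_k,\sigma_k,c_k)$, $k\ge0$, such that
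\[
(\rho_0,\sigma_0,c_0)=\bigl(\tfrac18,0,\tfrac1{20}\bigr),\qquad\rho_{k+1}\le\rho_k/2,\qquad c_k>0,\qquad\sum_kc_k\le\tfrac1{10}.
\]
For finite lists the last inequality is required to be strict. We call $c_k$ the strength of the wall. Writing $P_k$ for the projection onto $K(\rho_k,\sigma_k)$, define
\[
U(y)=\kappa\Bigl[(iw,0)+\sum_kc_k(y-P_ky)\Bigr].
\]
This operator is $2\kappa$-Lipschitz, and $U(0)=0$. Since $I-P_k$ is firmly nonexpansive,
\[
\inner{U(y)-U(\tilde y)}{y-\tilde y}\ge\kappa\sum_kc_k\|(y-P_ky)-(\tilde y-P_k\tilde y)\|^2 .
\]
Suppose that the configuration is infinite and that the left side vanishes. Then $y-P_ky=\tilde y-P_k\tilde y$ for all $k$. Letting $k\to\infty$ gives $w=\tilde w$, and hence $U(y)=U(\tilde y)$. So $U$ is paramonotone. Taking $\tilde y=0$ shows that its zero set is $\bigcap_kK(\rho_k,\sigma_k)=\{0\}\times[-1,1]$.

{\bf Step 2:} Bounds on the trajectory.
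Start at $(1/2,0)$. As long as $\|z\|\le2$, we have $\Uh(p)=U(p)$, and Lemma \ref{spiral} applies to $z_w$ with $\phi=\sum_kc_k\psi_k$, where $\psi_k$ is evaluated at $p$. If $|z_w|\ge0.8$, then $|p_w|\ge3/4$, so $\phi\ge c_0\psi_0\ge1/30$. Hence $|z_w|\le0.8$. Also $|z_\zeta'|\le\kappa/5$, and therefore
\begin{equation}\label{close}
|z_\zeta-p_\zeta|\le2h\kappa/5=0.004 .
\end{equation}
With (b), this gives $|z_\zeta|\le1.01$. Thus $\|z\|$ never reaches $2$, and these bounds hold for all $s$.

Let $\mathcal C$ be a finite configuration, and let $\rho(\mathcal C)$ be its smallest radius. When $|z_w|\le\rho(\mathcal C)/2$, (a) gives $\phi=0$, so $|z_w|$ is nondecreasing. Hence $|z_w|\ge\rho(\mathcal C)/2$ for all $s$. Thus $\log|z_w|$ is bounded, and \eqref{growth} together with $\Lambda(\infty)=\infty$ yields
\begin{equation}\label{impulse}
\int_0^\infty\phi\,ds=\infty .
\end{equation}

{\bf Step 3:} Motion along the axis.
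Let $\mathcal C'$ be a finite extension of $\mathcal C$ by walls of a single tilt $\sigma=\pm1$. We claim that its trajectory satisfies
\begin{equation}\label{alternative}
\limsup_{s\to\infty}|z_w|\ge\rho(\mathcal C)/2\qquad\text{or}\qquad\limsup_{s\to\infty}\sigma z_\zeta\ge0.4 .
\end{equation}
Suppose that both fail. By \eqref{growth} and \eqref{close}, for large $s$ we have $|p_w|\le\rho(\mathcal C)$ and $\sigma p_\zeta\le1/2$. By (a), the walls of $\mathcal C$ then have $\psi_k=0$ and $-\sigma n_k\ge0$. The new walls satisfy (c). Therefore
\[
\sigma z_\zeta'\ge\kappa\rho(\mathcal C')\,|p_w|\,\phi\ge c\,\phi
\]
for large $s$, by the lower bound of Step 2 for $\mathcal C'$. Now \eqref{impulse} contradicts the boundedness of $z_\zeta$.

{\bf Step 4:} Passing to an infinite configuration.
By Lemma \ref{exist}, adding walls of small total strength changes the trajectory arbitrarily little on a given bounded interval. Hence, if the trajectory of a finite configuration satisfies a strict inequality at some time, the inequality persists for all extensions, finite or infinite, of small enough added strength. We distinguish two cases.

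Suppose first that there are $\mathcal C$, $\sigma=\pm1$ and $\epsilon>0$ such that the first alternative in \eqref{alternative} holds for every finite extension of $\mathcal C$ by walls of tilt $\sigma$ and total strength less than $\epsilon$. Add such walls one at a time. After the $j$th addition, choose a time $S_j\ge j$ with $|z_w(S_j)|>\rho(\mathcal C)/3$, and restrict the total strength of all later walls so that this inequality persists. The resulting infinite configuration has $\limsup|z_w|>0$.

Otherwise, for every $\mathcal C$, $\sigma$ and $\epsilon$, some finite extension by walls of tilt $\sigma$ and total strength less than $\epsilon$ violates the first alternative. This extension adds at least one wall, by Step 2, and it satisfies the second alternative. Apply this repeatedly with $\sigma=(-1)^j$. At stage $j$, choose $S_j\ge j$ with $(-1)^jz_\zeta(S_j)>1/3$, and restrict the later strengths so that the inequality persists. For the resulting infinite configuration, $z_\zeta$ has no limit.

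In both cases the operator is paramonotone and $z$ does not tend to a zero.
\end{proof}

An unbounded delay needs a different argument. We state it for slightly more general coefficients, which are used in Section 4.

\begin{prop}\label{unbounded}
Let $b,\gamma\ge0$ be locally integrable, with $b>0$ near $t_0$, and let $\lambda=0$. If $v$ is unbounded, there is a Lipschitz paramonotone operator on $\Omega=\C$, vanishing at $0$, for which \eqref{sys} has a trajectory with $z$ unbounded.
\end{prop}
\begin{proof}
Let $P_k$ be the projection onto the disc $\{|w|\le1/k\}$, let $0<c_k\le2^{-k}$, and put
\[
U_n(w)=iw+\sum_{k\le n}c_k(w-P_kw)=(i+\phi)w,\qquad0\le\phi\le1 .
\]
The operator $U_\infty$ is paramonotone, as in Step 1 above. Start at $x_0=2$. It suffices to show that $z$ is unbounded for each finite $n$, because the $c_k$ can then be chosen successively as in Step 4.

Put $q=z-x$ and $\hat b=b/\max\{1,|U_n(x)|\}$, and write $\bar xq=B-iA$ with $A,B$ real. From $x'=\gamma q$ and $q'=-\hat b(i+\phi)x-\gamma q$ we get
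\[
A'=\hat b|x|^2-\gamma A,\qquad B'=\gamma|q|^2-\hat b\phi|x|^2-\gamma B,\qquad A(t_0)=B(t_0)=0 .
\]
Hence $A>0$ and $A+B\ge0$ for $t>t_0$. In particular $x\ne0$ and $\varrho\triangleq B/A\ge-1$.

Where $|x|\le1/n$ we have $\phi=0$. If in addition $\varrho\le0$, then $|q|\ge A/|x|$ gives
\[
\varrho'=\frac{\gamma|q|^2A-\hat b|x|^2B}{A^2}\ge\frac{\gamma A}{|x|^2},\qquad(\log|x|)'=\varrho\,\frac{\gamma A}{|x|^2}\ge\varrho\varrho' .
\]
If $\varrho\ge0$, then $(\log|x|)'\ge0$. So $\log|x|-\frac12\min\{\varrho,0\}^2$ is nondecreasing while $|x|\le1/n$. It follows that $|x|\ge e^{-1/2}/n$ for all $t$.

If $z$ were bounded, then $x$ and $A$ would be bounded, and $\hat b\ge cb$. But then
\[
A(t)=\int_{t_0}^tE(t,\tau)\hat b(\tau)|x(\tau)|^2\,d\tau\ge c\,v(t),
\]
which is unbounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (iii). The delay is bounded, either by hypothesis or, when $\lambda=0$, because $\frac12v^2\le\int bv$. Since $\int_{t_0}^tb=v(t)+\int_{t_0}^t\gamma v$, we have $\int\gamma=\infty$. By Proposition \ref{equiv} and Theorem \ref{general}(i), $z$ tends to a solution. The equation $x'=\gamma(z-x)$ then gives the same limit for $x$. This proves (i), and (i) implies (ii).

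Assume that (iii) fails. If $\int b<\infty$, take $U(x)=x$ and $\|x_0\|>\int b$; then $z$ cannot approach $0$. If $\int b=\infty$ and $v$ is bounded, use Theorem \ref{general}(ii). If $v$ is unbounded, then $\lambda=0$, and we use Proposition \ref{unbounded} with a zero third component. In each case (ii) fails.
\end{proof}

\begin{rem}
In the example of Theorem \ref{general}(ii), $x$ itself does not tend to a zero. Indeed, suppose that $x\to x_*$ with $U(x_*)=0$. The point $p$ lies between $x$ and $z$, so $\|dz/ds\|\le2\kappa(\|x-x_*\|+\|z-x\|)$. By \eqref{forget} for the kernel $E$, $\limsup\|z-x\|\le4\kappa h\limsup\|z-x\|$. This forces $z\to x_*$.
\end{rem}

\subsection{Operators of finite order}
The walls above may become weak at an arbitrary rate. For operators of finite order, the threshold moves to a different Lebesgue space.

\begin{thm}\label{order}
Let $r>2$ and let $R$ have short memory. Suppose that $m\le\ell\le Cm$ for large $s$, where $m\ge0$ is nonincreasing. The following statements are equivalent.
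\begin{enumerate}
\item[(i)] Every solution $z$ of \eqref{lagged} tends to a point of $\Sol$ whenever $\Omega$ is compact, $\|U\|\le1$, and $U$ is paramonotone of order $r$.
\item[(ii)] $\int_0^\infty\ell^{\,r/(r-2)}\,ds<\infty$.
\end{enumerate}
If (ii) fails, there is a Lipschitz counterexample in dimension at most three.
\end{thm}
\begin{proof}
{\bf Step 1:} Sufficiency.
There is a bounded nonincreasing majorant $\bar m$ of $\ell$ in $L^{r/(r-2)}$. Fix $x_*\in\Sol$ and put
\[
e=U(p)-U(x_*),\qquad\varphi=\inner{U(x_*)}{z-x_*}\ge0 .
\]
The inequality $\inner{z'}{z-x_*}\le-\inner{U(p)}{z-x_*}$ gives
\begin{equation}\label{refined}
\tfrac12\bigl(\|z-x_*\|^2\bigr)'+\varphi+\inner e{p-x_*}\le\|e\|\,\|p-z\|,\qquad\inner e{p-x_*}\ge c\|e\|^r .
\end{equation}
By \eqref{speed}, $\|z'\|^2=-\varphi'-\inner e{z'}$. Hence $\int_0^S\|z'\|^2\le2\varphi(0)+\int_0^S\|e\|^2$.

Let $M(s)=\sup_{0\le u<s}(s-u)^{-1}\int_u^s\|z'\|$. By \eqref{average}, $\|p-z\|\le\ell M$. The one-sided maximal theorem \cite{HL} states that $\int_0^SM^2\le4\int_0^S\|z'\|^2$. Since $\|e\|M\le\|e\|^2+M^2/4$,
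\[
\int_0^S\|e\|M\le2\varphi(0)+2\int_0^S\|e\|^2\qquad\text{for every }S .
\]
The function $\bar m1_{[0,S]}$ is a superposition of indicators of initial intervals. The last inequality and Young's inequality therefore give
\[
\int_0^S\|e\|\,\|p-z\|\le C+2\int_0^S\bar m\|e\|^2\le C'+\frac c2\int_0^S\|e\|^r .
\]
Inserting this into \eqref{refined} shows that $\|e\|^r$ is integrable, and so is the right side of \eqref{refined}. Thus $\|z-x_*\|$ has a limit, and $\varphi+\inner e{p-x_*}$ is integrable. Since $\ell\to0$, some cluster point $\bar x$ of $z$ satisfies $\inner{U(\bar x)}{\bar x-x_*}=0$. We conclude as in Theorem \ref{general}(i).

{\bf Step 2:} A slowly decaying rotation.
Assume that (ii) fails. On $K=\{|w|\le2\}$ define
\[
V(w)=\kappa\bigl(i+\phi(|w|)\bigr)w,\qquad\phi(t)=\tfrac1{10}\min\{1,t\}^{r-2}.
\]
With $\phi=\phi(|w|)$ and $\tilde\phi=\phi(|\tilde w|)$, we have
\[
2\inner{\phi w-\tilde\phi\tilde w}{w-\tilde w}=(\phi+\tilde\phi)|w-\tilde w|^2+(\phi-\tilde\phi)(|w|^2-|\tilde w|^2).
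\]
Therefore
\begin{equation}\label{Vorder}
\inner{V(w)-V(\tilde w)}{w-\tilde w}\ge\tfrac\kappa2\max\{\phi,\tilde\phi\}\,|w-\tilde w|^2\ge c|w-\tilde w|^r .
\end{equation}
Since $V$ is Lipschitz, it has order $r$.

Start at $1$. By Lemma \ref{spiral}, $|z|\le1.1$, so the constraint is inactive. Let $\ell\ge m$ on $[s_0,\infty)$. On $[s_0,S]$, \eqref{growth} shows that $|z|$ is nondecreasing whenever $(2|z|)^{r-2}\le\kappa m(S)/2$. Hence $|z(S)|^{r-2}\ge c\,m(S)$, and
\[
\int_0^\infty|p|^r\,ds=\infty .
\]
If $z\not\to0$, then $V$ is a counterexample. We may thus assume that $z\to0$.

{\bf Step 3:} Adding a coordinate.
The function $p$ tends to $0$ and is bounded away from $0$ on bounded intervals. So we can choose successive intervals $I_n$ tending to infinity, and numbers $a_n,A_n>0$, such that
\[
\int_{I_n}|p|^r\ge1,\qquad a_n\le|p|\le A_n\ \text{ on }I_n,\qquad A_1\le\tfrac12,\qquad A_{n+1}\le a_n/4 .
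\]
Let $\psi_n(t)$ equal $t^{r/2}$ on $[a_n,A_n]$, vanish outside $[a_n/2,2A_n]$, and be continuous and affine on the two remaining intervals. The supports have disjoint interiors, and $\sum_n|\psi_n'(t)|\le C\sqrt{\phi(t)}$. By \eqref{Vorder}, the functions $\chi_n(w)=c_*\psi_n(|w|)$ satisfy \eqref{chi} for small $c_*>0$.

Apply Lemma \ref{coupling} with $\sigma_n$ alternately $0$ and $1$. Here $\|U\|\le1$ and $F\le1$. By \eqref{coup} and \eqref{Vorder}, $U$ has order $r$. Start at $(1,0)$. The component $z_w$ is the trajectory of Step 2. Hence $z_\zeta'\to0$, and $z_\zeta-p_\zeta\to0$ by \eqref{forget}.

Suppose that $z_\zeta\to\bar\zeta$, and choose $\sigma\in\{0,1\}$ with $|\bar\zeta-\sigma|\ge1/2$. On a late interval $I_n$ with $\sigma_n=\sigma$, the force points toward $\sigma$ and is not blocked by the constraint. Its size is at least $c_*^2|p_w|^r/4$. So $z_\zeta$ moves by at least $c_*^2/4$ on each such interval, a contradiction.
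\end{proof}

\subsection{Worst-case error}
For compact $\Omega$ let $\gap(x)=\max_{y\in\Omega}\inner{U(y)}{x-y}$. Define
\[
\eta(S)=\min\Bigl\{1,\ \inf_{0\le s_1<s_2\le S}\frac{1+\Lambda(s_2)-\Lambda(s_1)}{s_2-s_1}\Bigr\}.
\]
The next theorem says that $\eta(S)$ is the exact order of the worst-case error, however the trajectory is averaged. Only the values of the kernel for $s\le S$ are involved.

\begin{thm}\label{rate}
\begin{enumerate}
\item[(i)] Let $U$ be continuous and monotone, with $\|U\|\le1$ and $\operatorname{diam}\Omega\le D$. Then the mean $\bar p$ of $p$ over any interval $[s_1,s_2]$ satisfies
\[
\gap(\bar p)\le\frac{D^2/2+\Lambda(s_2)-\Lambda(s_1)}{s_2-s_1}.
\]
\item[(ii)] Let $R$ have short memory, and let $\Omega=\{|w|\le2\}\times[1/2,1]\subset\R^3$. For every $S>0$ there are a Lipschitz paramonotone $U$ with $\|U\|\le1$ and a starting point such that every point in the convex hull of $z([0,S])$ has gap at least $\kappa^2\eta(S)/200$.
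\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from \eqref{fejer} and $\inner{U(y)}{p-y}\le\inner{U(p)}{p-y}$.

For (ii), put $\eta=\eta(S)$ and $\epsilon=\kappa\eta/2$, and let $P$ be the projection onto $\{|w|\le1/2\}$. Define
\[
V(w)=\kappa\bigl[(i+\epsilon)w+\tfrac1{20}(w-Pw)\bigr],\qquad
U(w,\zeta)=\Bigl(V(w),\ \frac{\kappa\epsilon}3|w|^2\zeta-\frac{\kappa\epsilon}{50}\Bigr).
\]
The operator $V$ is $\kappa\epsilon$-strongly monotone. So Lemma \ref{coupling}, with the single function $\chi(w)=\sqrt{\kappa\epsilon/3}\,|w|$, shows that $U$ is paramonotone. Also $\|U\|\le1$.

Start at $(2/5,1/2)$. Lemma \ref{spiral} gives $|z_w|\le3/2$, so the constraint on $w$ is inactive. On an interval $[s_1,s_2]\subset[0,S]$ where $|z_w|\le2/5$, we have $\phi=\epsilon$, and \eqref{growth} yields
\[
\log\frac{|z_w(s_2)|}{|z_w(s_1)|}\ge\frac{\kappa^2}2\bigl[\Lambda(s_2)-\Lambda(s_1)-\eta(s_2-s_1)\bigr]\ge-\frac{\kappa^2}2 .
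\]
Hence $|p_w|\ge3/8$ on $[0,S]$. Since $p_\zeta\ge1/2$, the last component of $U(p)$ is nonnegative, and so $z_\zeta=1/2$ on $[0,S]$. Testing any point of height $1/2$ with $y=(0,1)$ shows that its gap is at least $\kappa\epsilon/100=\kappa^2\eta/200$.
\end{proof}

\subsection{Parameter choices}
In the next two propositions $\lambda=0$.

\begin{prop}
Consider \eqref{second} on $[2,\infty)$, with $\gamma$ chosen as in the Introduction. Statement (i) of Theorem \ref{main} holds exactly in the following ranges.
\begin{enumerate}
\item For $a=\alpha t^{-\mu}$ with $\alpha>0$, $0\le\mu<1$, and $\beta=t^{-\nu}$: when $(1+3\mu)/2<\nu\le1+\mu$.
\item For $a=\alpha/t$ with $\alpha>1$, and $\beta=t^{-\nu}$: never.
\item For $a=\alpha/t$ with $\alpha>1$, and $\beta=t^{-2}(\log t)^{-\nu}$: when $1/2<\nu\le1$.
\end{enumerate}
In case (1) with $2\mu\le\nu\le1+\mu$, statement (i) of Theorem \ref{order} holds exactly when
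\[
\nu>\frac{1+3\mu}2-\frac{1-\mu}{2(r-1)} .
\]
\end{prop}
\begin{proof}
In case (1), l'H\^opital's rule gives $\gamma\sim a$, $b\asymp t^{\mu-\nu}$ and $v\asymp t^{2\mu-\nu}$. In case (2), $\int b=\infty$ means $\nu\le2$, and then $v$ is eventually bounded below. In case (3), $b\asymp t^{-1}(\log t)^{-\nu}$ and $v\asymp(\log t)^{-\nu}$. It remains to test the integrability of $b$, $bv$ and $bv^{r/(r-2)}$.
\end{proof}

Thus the borderline value $\nu=(1+3\mu)/2$ works for all semialgebraic problems on compact sets with $\|U\|\le1$, but fails for a Lipschitz operator on $\R^3$.

\begin{prop}
Fix $\gamma$ and $T$ with $\mathcal T=\int_{t_0}^T\gamma\ge1$, and put $S=\int_{t_0}^Tb$. Every $b$ with $v\le1$ on $[t_0,T]$ has $\eta(S)\ge1/(1+\sqrt{\mathcal T})$. The choice $b=\gamma/\sqrt{\mathcal T}$ has $v\le1$ and $\eta(S)\le2/\sqrt{\mathcal T}$.
\end{prop}
\begin{proof}
Let $\Delta$ denote the increment over a subinterval of $[t_0,T]$. By \eqref{delay},
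\[
\Delta s=\Delta v+\int\gamma v,\qquad\Delta\Lambda=\tfrac12\Delta(v^2)+\int\gamma v^2 .
\]
The Cauchy--Schwarz inequality gives $\Delta s\le1+\sqrt{\mathcal T(1+\Delta\Lambda)}\le(1+\sqrt{\mathcal T})(1+\Delta\Lambda)$. For the stated choice, $v\le\mathcal T^{-1/2}$, $S=\sqrt{\mathcal T}$ and $\Lambda(S)\le1$.
\end{proof}

By Theorem \ref{rate} with $h=2$, the best worst-case gap among these steps is of order $\mathcal T^{-1/2}$. In this class, less damping therefore gives a slower method.

\section{Convergence analysis in discrete time}
\subsection{Theoretical analysis}
\begin{thm}\label{discrete}
Suppose that $v_n+b_n$ is bounded, or that $\lambda_n=0$ and $\gamma_n<1$ for all $n$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Under Assumption \ref{asu}, the sequences $x_n$ and $z_n$ of \eqref{alg} always tend to a common point of $\Sol$.
\item[(ii)] They do so whenever $\Omega=\R^3$ and $U$ is Lipschitz, paramonotone and has a zero.
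\item[(iii)] $\sum_nb_n=\infty$ and $\sum_nb_n[(1-\lambda_n)v_n+b_n]<\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
We have $\|z_{n+1}-z_n\|\le b_n$, and so $\|p_n-z_n\|\le(1-\lambda_n)v_n$. Since $P_\Omega$ is nonexpansive, for $y\in\Omega$,
\begin{equation}\label{fejerd}
\tfrac12\|z_{n+1}-y\|^2+b_n\inner{\Uh(p_n)}{p_n-y}\le\tfrac12\|z_n-y\|^2+b_n\bigl[(1-\lambda_n)v_n+b_n/2\bigr].
\end{equation}

Assume (iii) and take $y=x_*\in\Sol$. Then $\|z_n-x_*\|$ has a limit, and $\inner{\Uh(p_n)}{p_n-x_*}+(1-\lambda_n)v_n$ tends to zero along a subsequence. As in Theorem \ref{general}(i), $z_n$ tends to a solution. The sequence $v_n+b_n$ is bounded, either by hypothesis or because $(v_n+b_n)^2\le\sum_{k\le n}b_k(2v_k+b_k)$. The identity
\[
\sum_{k<n}b_k=v_n+\sum_{k<n}\gamma_k(v_k+b_k)
\]
now gives $\sum\gamma_k=\infty$, so $x_n$ has the same limit as $z_n$. This proves (i), which implies (ii).

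Assume that (iii) fails. The case $\sum b_n<\infty$ is treated as in Theorem \ref{main}. If $\sum b_n=\infty$ and $v_n+b_n$ is bounded, apply Theorem \ref{general}(ii) to the kernel of Proposition \ref{equivd}. The resulting curve is the linear interpolant of $(z_n)$, so $z_n$ does not tend to a zero.

In the remaining case, $v_n+b_n$ is unbounded, $\lambda_n=0$ and $\gamma_n<1$. Take $t_0=0$ and
\[
(b,\gamma)=(b_n,0)\ \text{ on }[2n,2n+1),\qquad(b,\gamma)=\bigl(0,-\log(1-\gamma_n)\bigr)\ \text{ on }[2n+1,2n+2).
\]
For $\Omega=\C$, the solution of \eqref{sys} satisfies $x(2n)=x_n$ and $z(2n)=z_n$, and $v(2n+1)=v_n+b_n$. Proposition \ref{unbounded} gives an operator for which $z_n$ is unbounded.
\end{proof}

\begin{rem}
Theorem \ref{rate} also holds for \eqref{alg}, with the kernel of Proposition \ref{equivd} and with intervals whose endpoints are among the $s_n$. Part (i) follows from \eqref{fejerd}. In the example of part (ii), the projection never acts on $w$ and it keeps $\zeta=1/2$, so the proof is unchanged.
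\end{rem}

\subsection{Parameter choices}
Let $\lambda_n=0$. For $\gamma_n=c(n+1)^{-\mu}$, with $0<c<1$ and $0\le\mu<1$, and $b_n=(n+1)^{-\nu}$, we have $v_n\asymp n^{\mu-\nu}$. The algorithm converges on all problems exactly when
\[
(1+\mu)/2<\nu\le1 .
\]
For $\gamma_n=2/(n+3)$, no power $b_n=(n+1)^{-\nu}$ works, since $\nu\le1$ keeps $v_n$ eventually bounded below. The steps $b_n=(n+2)^{-1}(\log(n+2))^{-\nu}$ give $v_n\asymp(\log n)^{-\nu}$, and they work exactly when $1/2<\nu\le1$.

\section{Conclusion}
Vanishing damping is compatible with feasibility and with convergence on all continuous paramonotone variational inequalities. Under the hypotheses of Theorems \ref{main} and \ref{discrete}, this happens precisely when the total step is infinite and the total lag is finite. For bounded delay, the total lag also determines the worst-case gap. We have not treated smoothing combined with an unbounded delay, or smoothing with $\lambda\gamma>1$. For the constrained system \eqref{HH} our results give necessary conditions only, and its exact criterion remains open.

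\end{document}
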